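# The Price of a Kernel Trick for Bayesian Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian process (GP) regression needs only the ability to evaluate the covariance function. We ask whether this ability also suffices to build a small Bayesian neural network (BNN) that predicts like the GP. If the prior is chosen without seeing any inputs, it does not. There is a smooth covariance function for which every prior, at every depth, needs exponentially many units in the dimension $d$, even when one unit can evaluate the covariance. Under a standard cryptographic assumption, a covariance computable in polynomial time defeats all ordinary networks of polynomial size. Unlabelled inputs remove the obstruction, and we determine how many are needed. Given $r$ of them, the minimax cumulative Kullback–Leibler divergence between the first $n$ predictive distributions of the GP and the BNN has order $\min\{pn^2/r^2,\ pn/r,\ n,\ pd\}$, where $p$ is the effective dimension. This is sharp up to constants, except for a logarithm in the last term. The construction also approximates deep GPs.

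**Keywords:** Bayesian neural networks, Gaussian processes, prior selection, random features, minimax regret

## 1. Introduction

Prior beliefs about a function are easier to express through a covariance function than through the weights of a network. A common strategy is therefore to choose a GP and then look for a weight prior that imitates it (Flam-Shepherd et al., 2017; Pearce et al., 2019; Sun et al., 2019; Tran et al., 2022). Matsubara, Oates and Briol (2021) gave this strategy a general guarantee. Their *ridgelet prior* approximates any GP with a sufficiently regular covariance, and it is built without access to data. Their bound requires a network of size at least exponential in the input dimension. They also point out that BNNs lack a counterpart of the kernel trick.

For arbitrary smooth covariances, exponential size is unavoidable for a simple reason: $k(x,y)=g(x)g(y)$ can encode any smooth function $g$. But a covariance used in practice can be evaluated, and GP regression requires nothing more. The relevant question is the following.

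> If $k$ is cheap to evaluate, is there a small BNN whose predictions are those of $\mathcal{GP}(0,k)$?

The answer depends on what the prior knows about the inputs.

- **No kernel trick without inputs.** We construct a smooth covariance for which every data-independent prior on networks of subexponential size has root-mean-square error at least $0.7$. The zero function has error $1$. The networks may call $k$ as a subroutine, and the designer has full knowledge of $k$ and unlimited time.
- **A kernel trick with unlabelled inputs.** Given $r$ unlabelled inputs, an explicit prior with $O(r\log^2(dr))$ units reproduces $n$ successive GP predictions with total divergence $O(n^2/r)$. This holds for every Lipschitz covariance and every input distribution, and the error does not depend on $d$.
- **The exact trade-off.** We find the minimax error for every number of unlabelled inputs. With none, a BNN loses about $d$ nats for each effective parameter of the GP.
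- **Deep Gaussian processes.** Stacking the construction approximates a deep GP of any fixed depth at polynomial size.

Section 2 sets up the problem and reviews earlier work. Section 3 presents the priors and the hard covariance. Section 4 states the results, and Section 5 concludes. The proofs are in the appendix.

## 2. Background

### 2.1 Comparing a Network Prior with a Gaussian Process

Let $\mathcal X=[0,1]^d$ and $\Lambda\ge 8$. Let $\mathcal K$ be the set of covariance functions on $\mathcal X$ such that $G\sim\mathcal{GP}(0,k)$ satisfies
$$k(x,x)\le 1,\qquad \Delta(x,y):=\big(\mathbb E(G(x)-G(y))^2\big)^{1/2}\le\Lambda\|x-y\|_1 .$$
The second condition holds whenever the mixed derivatives $\partial_{x_i}\partial_{y_j}k$ are continuous and bounded by $\Lambda^2$.

We observe $y_i=f(x_i)+\sigma Z_i$, where the $Z_i$ are independent standard Gaussians and $\sigma>0$ is fixed. For inputs $\mathbf x=(x_1,\dots,x_n)$, let $P_{\mathbf x}$ be the law of the responses when $f=G$. Let $Q_{\mathbf x}$ be their law when $f$ is drawn from a prior $\Pi$. The *regret* of $\Pi$ is
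$$\mathrm{Reg}(\Pi;\mathbf x):=\mathrm{KL}(P_{\mathbf x}\|Q_{\mathbf x})=\sum_{i=1}^n\mathbb E_{P}\,\mathrm{KL}\big(P_{\mathbf x}(y_i\mid y_{<i})\,\|\,Q_{\mathbf x}(y_i\mid y_{<i})\big).\tag{1}$$
It is the total discrepancy between the posterior predictive distributions of the two models. It is also the expected log Bayes factor in favour of the GP.

For a distribution $\mu$ on $\mathcal X$, let $K$ be the covariance matrix at $s$ independent draws from $\mu$. The *effective dimension* is
$$p_s(k,\mu):=\mathbb E\operatorname{tr}K(K+I)^{-1}.$$
It is at most $s$, and it is nondecreasing in $s$ by eigenvalue interlacing.

### 2.2 Networks That Evaluate the Covariance

To separate the cost of imitating a GP from the cost of computing $k$, we charge one unit for an evaluation of $k$.

**Definition 1 (Networks and size).** A *network* is a directed acyclic graph of units, followed by an affine output.

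- An *ordinary unit* applies an activation to an affine function of the input and of earlier units. Activations come from a fixed finite set of Lipschitz, polynomial-time computable functions that includes the ReLU.
- A *kernel unit* returns $k(u,v)$. Here $u,v$ are affine functions of the input and of earlier units, clipped coordinatewise to $\mathcal X$.

All coefficients of the affine maps are called weights. A prior has *size* $N$ if its networks have at most $N$ units and the largest absolute weight has expectation at most $2^N$.

Depth and dependence between weights are unrestricted. Corollary 1 removes the kernel units when $k$ is computable in polynomial time.

A *rule* maps $r$ unlabelled inputs $\mathbf z=(z_1,\dots,z_r)$ to a prior $\Pi_{\mathbf z}$ of size $N$. It may depend on $k$ and $n$ in any way. The prior is fixed before $\mathbf x$ is drawn, and $r=0$ corresponds to data-independent priors. With $s=\max(n,r)$ and all inputs drawn independently from $\mu$, the *minimax regret* is
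$$\mathcal R:=\sup_{k\in\mathcal K}\ \inf_{\text{rules}}\ \sup_{\mu:\ p_s(k,\mu)\le p}\ \mathbb E\,\mathrm{Reg}(\Pi_{\mathbf z};\mathbf x).$$
The choice $p=s$ places no restriction on $\mu$.

### 2.3 Earlier Work

Since the ridgelet prior, GP priors have been transferred to networks by learning activations (Sendera et al., 2024), by optimising error bounds on a given finite set of inputs (Adams et al., 2026), and through Mercer expansions (Alberts and Bilionis, 2025). Random features handle stationary covariances (Rahimi and Recht, 2007). For these, Stephenson et al. (2022) show that $O(n^2\log n)$ features make $n$ noisy observations indistinguishable from the GP. We know of no earlier result that covers every efficiently computable covariance with matching lower bounds.

The closest conceptual precedent is Balcan, Blum and Vempala (2006). They turn a black-box kernel and unlabelled inputs into features that preserve a classification margin. They also show that a black-box procedure cannot find such features without the inputs. Their obstruction concerns the *search* for a small feature map, whereas ours concerns its *existence*. Cesa-Bianchi et al. (2015) use block-diagonal kernels to bound the number of kernel evaluations needed for learning.

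Our upper bounds use three known ideas:

- a low-rank approximation with a corrected diagonal (Snelson and Ghahramani, 2006);
- decorrelation by conditioning on a random number of observations (Montanari, 2008; Raghavendra and Tan, 2012);
- determinantal selection of inducing points (Burt et al., 2019; Dereziński et al., 2020).

Our cryptographic argument builds on Fortnow and Grochow (2011). They showed that if every polynomial-time equivalence relation has a polynomial-time complete invariant, then $\mathrm{UP}\subseteq\mathrm{BQP}$. We need to exclude even very weak correlation with an invariant. For this we use the hidden linear structure of de Beaudrap, Cleve and Watrous (2002).

## 3. Methods

### 3.1 The Landmark Prior

Let $\mathbf z=(z_1,\dots,z_t)$ have covariance matrix $K_{\mathbf z}$, let $k_{\mathbf z}(x)=(k(x,z_j))_{j\le t}$, and let $\lambda>0$. Put
$$A_{\mathbf z}(x)=(K_{\mathbf z}+\lambda I)^{-1/2}k_{\mathbf z}(x),\qquad \rho_{\mathbf z}(x,y)=k(x,y)-A_{\mathbf z}(x)\cdot A_{\mathbf z}(y),\qquad v_{\mathbf z}(x)=\rho_{\mathbf z}(x,x).$$
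Then $\rho_{\mathbf z}$ is the covariance of $G$ given observations at $\mathbf z$ with noise variance $\lambda$. The map $A_{\mathbf z}$ is linear in $t$ kernel units.

**Definition 2 (Landmark prior).** Given $z_1,\dots,z_r$, draw $t$ uniformly from $\{\lfloor r/2\rfloor,\dots,r-1\}$. Form $A$ and $v$ from $z_1,\dots,z_t$ with $\lambda=1$. Draw $\omega_1,\dots,\omega_r$ independently and uniformly from $[-\Lambda dr,\Lambda dr]^d$, and set
$$\Phi(x)=\Big(A(x),\ \sqrt{v(x)/r}\,\big(\cos\omega_j\!\cdot x,\ \sin\omega_j\!\cdot x\big)_{j\le r}\Big).$$
Let $\tilde\Phi$ be the network of Lemma 3, which satisfies $\|\tilde\Phi(x)-\Phi(x)\|_2\le1/r$ on $\mathcal X$. The *landmark prior* is the law of $W\cdot\tilde\Phi$, where $W$ is a standard Gaussian vector.

**Remark 1.** Conditioning on the landmarks need not reduce the variance $v$, and in high dimension it often does not. It does remove the correlation between typical inputs. The second block of $\Phi$ supplies the remaining variance as a rapidly varying field. As in the ridgelet prior, the output layer is conditionally Gaussian and can be integrated out.

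Two simpler priors are used when $r$ is small. Both have the form $W\cdot A_{\mathbf z}$.

- The *low-rank prior* takes $\mathbf z$ to be all $r$ unlabelled inputs, with $\lambda=1$.
- The *grid prior* uses no data. Let $\Gamma\subset\mathcal X$ be a grid of at most $(2\Lambda dn^2)^d$ points that covers $\mathcal X$ within $\ell^1$ distance $1/(\Lambda n^2)$. Draw $t\in\{0,\dots,n\}$ with probability proportional to $2^{-t}$, draw $\mathbf z$ uniformly from $\Gamma^t$, and take $\lambda=1/n$.

### 3.2 The Hidden Ridge Covariance

Our hard GP is a collection of random ridge functions over a finite field. The direction of each ridge is easy to verify and hard to find.

Let $q=2^m$, and let $w$ be a partial map from $\{0,1\}^\ell$ to $\mathbb F_q$. Call $(a,P)$ and $(a',P')$ in $\{0,1\}^\ell\times\mathbb F_q^2$ *equivalent* if they are equal, or if $a=a'$ and $P,P'$ lie on a common line of slope $w(a)$. Two distinct points determine their line. So equivalence is decided by one *query* of the form "is $w(a)=u$?".

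Let $B=2^b$ be the largest power of two with $B\le\Lambda/4$, and suppose $db\ge\ell+2m$. Divide $\mathcal X$ into $B^d$ equal cells. Label each cell by the pair $(a,P)$ formed from the first $\ell+2m$ bits of its index. We identify $(a,P)$ with the centre of the cell that has this label and whose remaining bits are zero.

**Definition 3 (Hidden ridge covariance).** With $\beta(x)=\prod_{i}\sin^2(\pi Bx_i)$, set
$$k_w(x,y)=\beta(x)\beta(y)\,\mathbb 1\{\text{the cells of }x\text{ and }y\text{ have equivalent labels}\}.$$

This is the covariance of $\beta(x)Z_{[x]}$, with one independent standard Gaussian for each equivalence class. The function $\beta$ and its gradient vanish on cell boundaries, and $|\partial_i\beta|\le\pi B\le\Lambda$. Hence $k_w\in\mathcal K$, and $k_w$ has continuous mixed derivatives. At cell centres $\beta=1$.

Fix a distribution $\alpha$ on the domain of $w$. For a function $g$ on $\mathcal X$, let $\bar g(a,L)$ be the mean of $g(a,\cdot)$ over a line $L$. Define the *ridge energy*
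$$\mathcal E(g)=\mathbb E_{a\sim\alpha}\operatorname{Var}_L\,\bar g(a,L),$$
where $L$ is uniform among the $q$ lines of slope $w(a)$. Note that $\sqrt{\mathcal E}$ is a seminorm, dominated by the $L^2$ norm for $a\sim\alpha$ and $P$ uniform.

Let $h_\sigma(u)=\mathbb E\operatorname{sign}(u+\sigma Z)$, and let $h_0(u)=\max(-1,\min(1,u))$.

**Definition 4 (Hardness).** For $M\le q$, the covariance $k_w$ is *$M$-hard* if $\mathcal E(h\circ f)\le1/M$ for both $h\in\{h_0,h_\sigma\}$ and every network $f$ with at most $M$ units and weights bounded by $8^M$.

## 4. Theoretical Assessment

**Notation.** The positive constants $c$ and $C$ depend only on $\sigma$ and the set of activations. Under Assumption 1 they may also depend on the one-way function.

### 4.1 The Minimax Regret

**Theorem 1.** *Let $n\ge2$, $r\ge0$, $s=\max(n,r)$ and $2\le p\le s$. If $Cs\log^2(\Lambda ds)\le N\le\Lambda^{cd}$, then*
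$$c\min\Big\{\frac{pn^2}{r^2},\ \frac{pn}{r},\ n,\ pd\log\Lambda\Big\}\ \le\ \mathcal R\ \le\ C\min\Big\{\frac{pn^2}{r^2},\ \frac{pn}{r},\ n,\ pd\log(\Lambda dn)\Big\}.$$
*Terms with $r=0$ in the denominator are read as infinite.*

*Proof.* The zero function has regret at most $n/(2\sigma^2)$ by Lemma 1. The other three upper bounds are Theorem 2. The lower bound follows from Theorems 3(a) and 4(a). ∎

**Remark 2.** The bounds do not involve $N$. Enlarging the network from nearly linear to exponential size does not substitute for unlabelled inputs. The regret tends to zero exactly when $r/(n\sqrt p)\to\infty$. With no restriction on $\mu$, we have $\mathcal R\asymp\min(n,n^2/r)$.

**Remark 3.** Take $\Lambda=8$, $r=0$ and $n=pd$. In our lower bound the covariance matrix has rank at most $p$. The GP's excess log loss over an oracle that knows $G$ is then $\frac12\log\det(I+K/\sigma^2)=O(p\log d)$. A BNN pays a further $\Omega(pd)$, which is a constant for every observation. The BNN posterior is computed exactly here, so the loss is due to the prior alone.

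### 4.2 Upper Bounds

**Theorem 2.** *Let $k\in\mathcal K$, let $\mu$ be any distribution on $\mathcal X$, and write $p_r=p_r(k,\mu)$.*

*(a) For $r\ge1$, the landmark prior has size $Cr\log^2(\Lambda dr)$ and*
$$\mathbb E\,\mathrm{Reg}(\Pi_{\mathbf z};\mathbf x)\le C(1+p_r)\,n^2/r^2 .$$
*If any fixed $x_*\in\mathcal X$ is appended to $\mathbf x$, the bound increases by at most $Cn/r$.*

*(b) For $r\ge1$, the low-rank prior has size $Cr$ and expected regret at most $C(1+p_r)n/r$.*

*(c) The grid prior has size $Cn$. For every $\mathbf x$, with covariance matrix $K$, its regret is at most $C\big(1+\operatorname{tr}K(K+I)^{-1}\big)\,d\log(\Lambda dn)$.*

The proof is in Appendix A.1. By (1), part (a) controls the posterior predictive distribution at every test input, including inputs outside the support of $\mu$.

### 4.3 Lower Bounds

Theorem 1 is unconditional. To obtain a hard covariance that is also computable in polynomial time, we use a post-quantum injective one-way function.

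**Assumption 1.** There are polynomial-time computable injections $\pi_m:\{0,1\}^m\to\{0,1\}^{\ell(m)}$ and a superpolynomial function $H(m)\le2^m$ with the following property. For large $m$ and uniform $u$, no quantum circuit of size $H(m)$ recovers $u$ from $\pi_m(u)$ with probability greater than $1/H(m)$.

**Theorem 3.**

*(a) If $d\log\Lambda\ge C$, there is a hidden ridge covariance in $\mathcal K$ that is $\Lambda^{cd}$-hard.*

*(b) Under Assumption 1, take $\Lambda=8$, $d=\ell(m)+2m$ and $w=\pi_m^{-1}$. Then $k_w$ is computable in polynomial time, and it is $H(m)^c$-hard for large $m$.*

**Theorem 4.** *Let $k_w$ be $M$-hard with $M\ge C$, and consider priors of size $M$.*

*(a) Let $2\le n\le M$, $r\ge0$ and $2\le p\le s=\max(n,r)$. For every rule there is a distribution $\mu$ with $p_s(k_w,\mu)\le p$ and*
$$\mathbb E\,\mathrm{Reg}(\Pi_{\mathbf z};\mathbf x)\ge c\min\{pn^2/r^2,\ pn/r,\ n,\ p\log M\}.$$

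*(b) For every prior, and every coupling of its draw $f$ with $G\sim\mathcal{GP}(0,k_w)$,*
$$\sup_x\big(\mathbb E(f(x)-G(x))^2\big)^{1/2}\ge0.7 .$$

*(c) For every prior with $|f|\le M^{1/4}$ almost surely,*
$$\sup_{x,y}|\mathbb Ef(x)f(y)-k_w(x,y)|\ge0.49 .$$

The proofs are in Appendices A.2 and A.3.

**Remark 4.** Part (b) concerns the root-mean-square criterion of Matsubara et al. (2021). It shows that a universal data-independent prior must have exponential size, even if it can evaluate $k$. Part (c) shows that bounded random features do not extend to all kernels that are cheap to evaluate. The constant kernel $1/2$ already has error $1/2$.

### 4.4 Ordinary Networks and Deep Gaussian Processes

A family of covariances is *polynomial-time* if its values at dyadic points can be computed to $t$ bits in time polynomial in $t$ and the input length.

**Corollary 1.** *For a polynomial-time family in $\mathcal K$, the regret bounds of Theorem 2 are attained by ReLU networks without kernel units, of size polynomial in $d,\Lambda,n,r$.*

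*Under Assumption 1, there is a polynomial-time family for which Theorem 4 holds with $M$ superpolynomial in $d$. If $\ell(m)=O(m)$ and $H(m)=2^{\Omega(m)}$, then $M=2^{\Omega(d)}$.*

Matsubara et al. (2021) ask whether their multilayer prior converges to a deep GP (Damianou and Lawrence, 2013). We prove the corresponding statement for the landmark prior. Let $F=G_L\circ\cdots\circ G_1$, where all coordinates of all layers are independent GPs with covariances in $\mathcal K$. The last layer is scalar. The other layers have $d$ coordinates, clipped to $[0,1]$.

**Corollary 2.** *Given $Lr$ unlabelled inputs, there is a prior of size $CLdr\log^2(\Lambda dr)$, with kernel units for the layer covariances, that has the following property. At $n$ independent inputs from $\mu$, its draw $f$ can be coupled with $F$ so that*
$$\Big(\frac1n\sum_{i=1}^n\mathbb E\big(f(x_i)-F(x_i)\big)^2\Big)^{1/2}\le CL(\Lambda d)^{L-1}(n/r)^{1/4}.$$

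Both corollaries are proved in Appendix A.4.

## 5. Conclusion

A construction of BNN priors cannot be universal, data-independent and of polynomial size at the same time. Any two of these properties can be achieved. The ridgelet prior gives up polynomial size, random Fourier features give up universality, and the landmark prior gives up data-independence. Theorem 1 measures how much information about the inputs is needed.

These results concern representation. The landmark prior is not a faster algorithm for GP regression, and the hard covariance is built for the proof. Three questions remain:

- Which structural properties of $k$, beyond stationarity, permit a small data-independent prior?
- Can Assumption 1 be replaced by security against classical circuits?
- Can the exponential dependence on $L$ in Corollary 2 be removed?

## Appendix A. Supplementary Material

### A.1 Proof of Theorem 2

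#### A.1.1 Technical Lemmas

**Lemma 1.** *For positive semidefinite $K,K'$, let $D=\mathrm{KL}\big(\mathcal N(0,K+\sigma^2I)\,\|\,\mathcal N(0,K'+\sigma^2I)\big)$. Then $D\le\|K-K'\|_F^2/(2\sigma^4)$. If $K'\preceq K$, then also $D\le\operatorname{tr}(K-K')/(2\sigma^2)$.*

*Proof.* Call the two covariances $\Sigma,\Sigma'$ and put $E=K-K'$. The sum of $D$ and the reverse divergence is $\frac12\operatorname{tr}(\Sigma'^{-1}E\Sigma^{-1}E)$, which gives the first bound. Also $D=\frac12\operatorname{tr}(\Sigma'^{-1}E)-\frac12\log\det(\Sigma'^{-1}\Sigma)$, and the logarithm is nonnegative when $E\succeq0$. ∎

**Lemma 2.** *Form $\rho_t,v_t$ from the first $t$ of a sequence of independent draws from $\mu$, with $\lambda=1$. Let $Y\sim\mu$ be independent of the sequence. Then for every $x\in\mathcal X$,*
$$\mathbb E\,v_t(Y)\le\frac{2p_{t+1}}{t+1},\qquad \mathbb E\,\rho_t(x,Y)^2\le2\,\mathbb E\big[v_t(x)-v_{t+1}(x)\big].$$

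*Proof.* Take $Y$ as the $(t+1)$th point. By the Schur complement formula, the last diagonal entry of $K(K+I)^{-1}$ is $v_t(Y)/(1+v_t(Y))\ge v_t(Y)/2$. By exchangeability its mean is $p_{t+1}/(t+1)$. For the second claim, Gaussian conditioning gives $v_t(x)-v_{t+1}(x)=\rho_t(x,Y)^2/(1+v_t(Y))$. ∎

**Lemma 3.** *There is a network $\tilde\Phi$ with $Cr\log^2(\Lambda dr)$ units and weights polynomial in $\Lambda dr$ such that $\|\tilde\Phi(x)-\Phi(x)\|_2\le1/r$ on $\mathcal X$.*

*Proof.* We use two facts about ReLU networks with bounded weights. Multiplication on $[-2,2]^2$ is approximated within $\eta$ by $O(\log(1/\eta))$ units (Yarotsky, 2017). Sine and cosine on $[-T,T]$ are approximated within $\eta$ by $O(\log^2(1/\eta)+\log T)$ units (Elbrächter et al., 2021).

The values $A(x)$ and $k(x,x)$ are computed exactly from at most $r$ kernel units, and $\|A(x)\|_2\le1$. Squaring each coordinate within $cr^{-3}$ gives $v(x)$ within $cr^{-2}$. Linear interpolation of the square root at the knots $(j/Cr)^2$ uses $Cr$ units and has error at most $1/(Cr)$.

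Compute the $2r$ trigonometric terms, and their products with $\sqrt v$, within $c/r$. For suitable constants each product has total error at most $1/(2r)$. After scaling by $r^{-1/2}$, the Euclidean error is at most $1/r$. ∎

#### A.1.2 Proof of Part (a)

Put $k'(x,y)=\Phi(x)\cdot\Phi(y)$. Then
$$k'(x,y)-k(x,y)=\sqrt{v(x)v(y)}\,\hat\kappa(x-y)-\rho(x,y),\qquad\hat\kappa(u)=\frac1r\sum_{j\le r}\cos\omega_j\!\cdot u .$$
The variance of $\hat\kappa(u)$ is at most $1/r$. Its mean $\kappa(u)$ is a product of sinc functions, so $|\kappa(u)|\le\min\{1,(\Lambda dr\|u\|_\infty)^{-1}\}$.

Conditioning reduces the variance of $G(x)-G(y)$, and $\Delta\le2$. Therefore
$$\sqrt{v(x)v(y)}\le\tfrac12\big(v(x)+v(y)\big)\le\rho(x,y)+\tfrac12\Delta(x,y)^2\le|\rho(x,y)|+\Lambda d\|x-y\|_\infty .$$
It follows that $\sqrt{v(x)v(y)}\,|\kappa(x-y)|\le|\rho(x,y)|+1/r$.

Let $\tilde k(x,y)=\tilde\Phi(x)\cdot\tilde\Phi(y)$. Since $\|\Phi(x)\|_2^2=k(x,x)\le1$, we have $|\tilde k-k'|\le3/r$. Averaging over the frequencies gives
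$$\mathbb E_\omega(\tilde k-k)^2(x,y)\le C\Big(\rho(x,y)^2+\frac{v(x)}r+\frac1{r^2}\Big),\qquad|\tilde k-k|(x,x)\le\frac3r .$$

Put $t_0=\lfloor r/2\rfloor$. The index $t$ is uniform on at least $r/2$ consecutive values. The second bound of Lemma 2 therefore telescopes to $\mathbb E\rho_t(x,Y)^2\le(4/r)\,\mathbb Ev_{t_0}(x)$. Also $v_t\le v_{t_0}$. So for every $x$,
$$\mathbb E(\tilde k-k)^2(x,Y)\le C\Big(\frac{\mathbb Ev_{t_0}(x)}r+\frac1{r^2}\Big).\tag{2}$$

If $x\sim\mu$ independently, Lemma 2 gives $\mathbb Ev_{t_0}(x)\le4p_r/r$. The covariance matrices at $\mathbf x$ thus satisfy
$$\mathbb E\|\tilde K-K\|_F^2\le C(1+p_r)n^2/r^2.\tag{3}$$
Given $t$ and the frequencies, the network is a centred GP with covariance $\tilde k$. Convexity of the divergence and Lemma 1 now give the claim.

For a fixed $x_*$, the right side of (2) is at most $C/r$. The extra row and column therefore add at most $Cn/r$ to (3). ∎

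#### A.1.3 Proof of Parts (b) and (c)

The covariance of $W\cdot A_{\mathbf z}$ is $k-\rho_{\mathbf z}$. By Lemma 1, its regret is at most
$$\frac1{2\sigma^2}\sum_{i=1}^nv_{\mathbf z}(x_i).\tag{4}$$
Part (b) follows because $\mathbb Ev_r(Y)\le\mathbb Ev_{r-1}(Y)\le2p_r/r$.

For part (c), let $e=\operatorname{tr}K(K+I)^{-1}$ and $K^\lambda=K+\lambda I$, where $\lambda=1/n$. Draw $S\subseteq\{1,\dots,n\}$ with probability proportional to the principal minor $\det K^\lambda_S$. Differentiating $\sum_Su^{|S|}\det K^\lambda_S=\det(I+uK^\lambda)$ at $u=1$ gives
$$\mathbb E|S|=\operatorname{tr}K^\lambda(I+K^\lambda)^{-1}\le e+1 .$$

Write $v_S$ for the variance function with landmarks $(x_i)_{i\in S}$. For $i\notin S$,
$$\det K^\lambda_{S\cup\{i\}}=(v_S(x_i)+\lambda)\det K^\lambda_S .$$
Summing over $S$ and $i\notin S$ counts each set once for each of its elements. Hence $\mathbb E\sum_{i\notin S}v_S(x_i)\le\mathbb E|S|$. For $i\in S$ we have $v_S(x_i)\le\lambda$. Altogether $\mathbb E\sum_iv_S(x_i)\le e+2$.

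Next we move the landmarks to the grid. For any list $\mathbf z$ of at most $n$ points,
$$\sqrt{v_{\mathbf z}(x)}=\min_\gamma\Big\|G(x)-\sum_j\gamma_j\big(G(z_j)+\sqrt\lambda Z_j\big)\Big\|_{L^2}.$$
The minimiser has $\lambda\|\gamma\|_2^2\le1$, so $\|\gamma\|_1\le n$. Rounding a landmark to $\Gamma$ changes its value of $G$ by at most $n^{-2}$ in $L^2$. The rounded list $\tilde S$ therefore has $\sqrt{v_{\tilde S}}\le\sqrt{v_S}+1/n$.

The grid prior gives $\tilde S$ mass at least $\frac12(2|\Gamma|)^{-|S|}$. A mixture density is at least the weight of one component times the density of that component. With (4), this gives, for every $S$,
$$\mathrm{Reg}\le\log2+|S|\log(2|\Gamma|)+\sigma^{-2}\Big(\sum_iv_S(x_i)+\frac1n\Big).$$
Averaging over $S$ completes the proof. ∎

### A.2 Proof of Theorem 3

#### A.2.1 From Networks to Circuits

A *query circuit* is a Boolean circuit that maps $(a,P)$ to $\pm1$ and may contain gates answering "is $w(a')=u$?".

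**Lemma 4.** *Let $f$ have at most $M$ units and weights bounded by $8^M$, and let $h\in\{h_0,h_\sigma\}$. There is a query circuit $g$ with at most $(Mdb)^C$ gates such that $\sqrt{\mathcal E(h\circ f)}\le\sqrt{\mathcal E(g)}+C2^{-m}$.*

*Proof.* The activations are Lipschitz, and $k_w$ is $\pi B$-Lipschitz in each argument. So all values in the network, and the factor by which rounding errors grow, are at most $2^{(Mdb)^C}$. A kernel unit is evaluated by locating two cells, making one query and computing $\beta$. Fixed-point arithmetic therefore gives a circuit of the stated size whose numerical output $\tilde f$ is within $2^{-m}$ of $f$ at every $(a,P)$.

Both choices of $h$ are Lipschitz and have the form $h(u)=\mathbb E\operatorname{sign}(u+U)$, with $U$ Gaussian or uniform on $[-1,1]$. Since $\sqrt{\mathcal E}$ is a seminorm,
$$\sqrt{\mathcal E(h\circ f)}\le\mathbb E_U\sqrt{\mathcal E\big(\operatorname{sign}(\tilde f+U)\big)}+C2^{-m}.$$
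Fix a value of $U$ that attains at least the average. Comparing the fixed-point number $\tilde f$ with a constant takes polynomially many further gates. ∎

#### A.2.2 Proof of Part (a)

Take $\ell=m=\lfloor db/3\rfloor$, so that $m\ge cd\log\Lambda$. Let $\alpha$ be uniform, and choose the values $w(a)$ independently and uniformly. We use the multi-instance method for algorithms with advice (see Chung et al., 2020).

Fix a query circuit $g$ with at most $S=\lfloor q^{1/8}\rfloor$ gates. Consider the following game.

1. Draw $a$, $P$ and $u\in\mathbb F_q\setminus\{0\}$ uniformly, and toss a fair coin.
2. Set $P'=P+u(1,\tau)$. On heads $\tau=w(a)$, and on tails $\tau$ is independent and uniform.
3. Guess heads if and only if $g(a,P)=g(a,P')$.

On heads, $P'$ is within total variation $1/q$ of uniform on the line through $P$. On tails, it is within $1/q$ of uniform on the plane. The winning probability $V(w)$ therefore satisfies
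$$V(w)\ge\tfrac12+\tfrac14\mathcal E(g)-1/q.\tag{5}$$

Play $J=\lceil\sqrt q\rceil$ independent games with the same $w$. The probability of winning them all is $\mathbb EV(w)^J$. Condition on the record of the earlier games, including their slopes, queries and answers. This record involves at most $3SJ$ indices $a$, and the slopes at all other indices remain independent and uniform. The index $a$ of the current game is new with probability at least $1-3SJ/q$.

Suppose it is new, and condition also on all slopes other than $w(a)$. Let $g^\circ$ be the circuit $g$ with every query about $a$ answered "no". Then $g^\circ$ is independent of $w(a)$. The pair $(P,P')$ has the same law on heads and tails, so $g^\circ$ wins with probability exactly $1/2$.

Each of $P$ and $P'$, taken separately, is uniform and independent of $w(a)$. So each of the two runs of $g^\circ$ queries the true slope with probability at most $S/q$. If neither does, $g$ and $g^\circ$ make the same guess. We conclude that
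$$\mathbb EV(w)^J\le\big(\tfrac12+5SJ/q\big)^J\le\big(\tfrac12+10q^{-3/8}\big)^J .$$

For large $q$, Markov's inequality gives $\mathbb P\big(V(w)\ge\frac12+q^{-1/4}\big)\le\exp(-q^{1/4})$. There are at most $\exp(Cm^2q^{1/8})$ query circuits with at most $S$ gates. By a union bound and (5), some $w$ has $\mathcal E(g)\le8q^{-1/4}$ for all of them. Lemma 4 shows that $k_w$ is $q^c$-hard. ∎

#### A.2.3 Proof of Part (b)

Identify $\{0,1\}^m$ with $\mathbb F_q$, and let $\alpha$ be the law of $\pi_m(u)$ for uniform $u$. A query asks whether $\pi_m(u)=a$. Hence $k_w$ is polynomial-time, and query gates can be replaced by ordinary circuits of polynomial size.

For a circuit $g$ and an index $a$, define
$$\hat g_a(\omega)=q^{-2}\sum_{P\in\mathbb F_q^2}g(a,P)(-1)^{\operatorname{Tr}(\omega\cdot P)},\qquad\omega\in\mathbb F_q^2,$$
where $\operatorname{Tr}$ is the trace to $\mathbb F_2$. Averaging over lines of slope $w(a)$ is the orthogonal projection onto the characters with $\omega_1+\omega_2w(a)=0$. This is the finite form of the Fourier slice identity that underlies the ridgelet transform. By Parseval's identity,
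$$\operatorname{Var}_L\,\bar g(a,L)=\sum_{\omega\ne0:\ \omega_1=\omega_2w(a)}\hat g_a(\omega)^2.\tag{6}$$

Given $a$, a quantum circuit of size polynomial in $m$ and the size of $g$ prepares the state $q^{-1}\sum_Pg(a,P)|P\rangle$. Applying Hadamard gates, measuring, and changing basis over $\mathbb F_2$ returns $\omega$ with probability $\hat g_a(\omega)^2$ (Bernstein and Vazirani, 1997).

Every $\omega$ in the sum (6) has $\omega_2\ne0$ and $\omega_1/\omega_2=w(a)$. Outputting this ratio therefore inverts $\pi_m$ with probability $\mathcal E(g)$.

Take $M=H(m)^c$ with $c$ small, and let $g$ come from Lemma 4. The quantum circuit then has size at most $H(m)$, so $\mathcal E(g)\le1/H(m)$. Hence $\mathcal E(h\circ f)\le1/M$ for large $m$. ∎

### A.3 Proof of Theorem 4

By Markov's inequality, a draw from a prior of size $M$ has weights bounded by $8^M$, except with probability at most $4^{-M}$.

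#### A.3.1 Proof of Part (a)

**The input distribution.** A *block* consists of an index $a\sim\alpha$ and two independent uniform lines $L^+,L^-$ of slope $w(a)$. Draw $\lfloor p/2\rfloor$ independent blocks, and put $\theta=1/(2\max(p,r))$.

To draw from $\mu$, select each block with probability $\theta$. With the remaining probability return the origin, where $k_w$ vanishes. If a block is selected, draw a uniform sign $\epsilon$ and return $(a,P)$ with $P$ uniform on $L^\epsilon$. Every covariance matrix then has rank at most $p$, so $p_s(k_w,\mu)\le p$. It suffices to bound the regret from below on average over the blocks.

**The statistic.** Let $\mathcal F$ record the unlabelled inputs and the number of the block, if any, selected for each of the $r+n$ inputs. Given $\mathcal F$, the prior is fixed. The blocks that received no unlabelled input are still independent, with their original law.

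Let $n_j$ be the number of labelled inputs in block $j$. Put $T=\lfloor\frac14\log_2M\rfloor$ and $t_j=\min(n_j,T)$. Let $\mathcal J$ be the set of blocks that received no unlabelled input and have $t_j\ge2$. For the first $t_j$ observations in each such block, put
$$\xi_i=\epsilon_i\operatorname{sign}(y_i).$$
Let $P_\xi$ and $Q_\xi$ be the laws of this sign vector given $\mathcal F$, under the GP and the BNN respectively.

The blocks, selections, signs and inputs have the same joint law in both models. The responses depend on them only through $(\mathbf z,\mathbf x)$. The chain rule and the data processing inequality therefore give
$$\mathbb E\,\mathrm{Reg}(\Pi_{\mathbf z};\mathbf x)\ge\mathbb E\,\mathrm{KL}(P_\xi\|Q_\xi).\tag{7}$$

**Under the BNN, the signs are nearly fair.** Fix a network $f$ with weights bounded by $8^M$. Given a block, its signs are independent with mean
$$\delta=\tfrac12\big(\overline{h_\sigma\circ f}(a,L^+)-\overline{h_\sigma\circ f}(a,L^-)\big).$$
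Averaging over the block gives $\mathbb E\delta^2=\frac12\mathcal E(h_\sigma\circ f)\le1/M$. So every sign pattern on block $j$ has probability at most
$$2^{-t_j}\,\mathbb E(1+|\delta|)^{t_j}\le2^{-t_j}\big(1+2^{T}\,\mathbb E|\delta|\big)\le2^{-t_j}\big(1+M^{-1/4}\big).$$

Given $f$ and $\mathcal F$, the blocks in $\mathcal J$ are independent. Let $U$ be the uniform law on sign vectors, whose atoms have mass at least $2^{-n}\ge2^{-M}$. Averaging over the prior gives, when $\mathcal J$ is nonempty,
$$Q_\xi\le\big((1+M^{-1/4})^{|\mathcal J|}+2^{-M}\big)\,U\le\big(1+2M^{-1/4}\big)^{|\mathcal J|}\,U.\tag{8}$$

**Under the GP, the signs are correlated.** The process $G$ is constant on each line, with independent standard Gaussian values on distinct lines. Two signs from the same block therefore satisfy
$$\mathbb E\,\xi_i\xi_{i'}=\tfrac12(1-1/q)\,\mathbb Eh_\sigma(Z)^2\ge c .$$
By Pinsker's inequality, their joint law has divergence at least $c$ from uniform. Divergence from a product measure is superadditive over disjoint sets of coordinates. Splitting each block into disjoint pairs gives
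$$\mathrm{KL}(P_\xi\|U)\ge c\sum_{j\in\mathcal J}\lfloor t_j/2\rfloor .$$
By (8), replacing $U$ with $Q_\xi$ loses at most $2|\mathcal J|M^{-1/4}$. Each term of the sum is at least one, so this loss is absorbed when $M\ge C$.

**Counting.** A block receives no unlabelled input with probability $(1-\theta)^r\ge1/2$. This event is independent of $n_j\sim\mathrm{Bin}(n,\theta)$. If $n\theta\le4$, then $\mathbb P(n_j=2)\ge c(n\theta)^2$. If $n\theta>4$, then $\mathbb P(n_j\ge n\theta/2)\ge c$ by the Paley–Zygmund inequality. Combining these facts with (7),
$$\mathbb E\,\mathrm{Reg}\ge cp\min\{(n\theta)^2,\ n\theta,\ \log M\}.$$
For $r\ge p$, this is at least $c\min\{pn^2/r^2,\ pn/r,\ p\log M\}$. For $r<p$ we have $p\le n$, and it is at least $c\min\{n,\ p\log M\}$. ∎

#### A.3.2 Proof of Parts (b) and (c)

For (b), hardness gives $\mathbb E\,\mathcal E(h_0\circ f)\le1/M+4^{-M}$. On the other hand,
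$$\mathbb E\,\mathcal E(h_0\circ G)=(1-1/q)\,\mathbb Eh_0(Z)^2\ge0.51\,(1-1/q).$$
The function $h_0$ is $1$-Lipschitz and $(\mathbb E\,\mathcal E)^{1/2}$ is a seminorm. So the supremum in (b) is at least the difference of the square roots of these two quantities. That difference exceeds $0.7$ when $q\ge M\ge C$.

For (c), apply hardness to $M^{-1/4}f$. This gives $\mathbb E\,\mathcal E(f)\le M^{-1/2}+M^{1/2}4^{-M}$. Now $\mathcal E(f)$ is the mean of $f(a,P)f(a,P')$ for two independent points on a common line, minus its mean for two independent points in the plane. The corresponding means of $k_w$ are $1$ and $1/q$. If the supremum in (c) equals $\eta$, then $\mathbb E\,\mathcal E(f)\ge1-1/q-2\eta$. Hence $\eta\ge0.49$. ∎

### A.4 Proofs of the Corollaries

#### A.4.1 Proof of Corollary 1

The lower bound is Theorem 3(b) combined with Theorem 4. For the upper bound, we first approximate $k$ uniformly within $C\eta$ by a ReLU network of size polynomial in $d$, $\Lambda$ and $1/\eta$.

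Take a dyadic mesh $\tau$ with $\eta/(2\Lambda d)<\tau\le\eta/(\Lambda d)$, and let $J=\lceil d/\eta\rceil$. For $0\le j<J$, shift all $2d$ coordinates of $(x,y)$ by $j\tau/J$. Steep ReLU ramps compute the binary digits of the shifted point, down to scale $\tau$. They are exact unless some coordinate lies within $\tau/(3J)$ of a multiple of $\tau$. Each coordinate causes this failure for at most one $j$.

For each $j$, clip the resulting grid point to $\mathcal X^2$ and simulate the Boolean circuit for $k$ with ReLU units. Clip the $J$ outputs to $[-1,1]$ and average them. The error is at most $C\eta+4d/J\le C\eta$.

Replace each kernel unit by this network, with $\eta$ a sufficiently small inverse polynomial. In part (a), the features remain within $2/r$ of $\Phi$, which changes only the constants. In parts (b) and (c), the conditional covariance matrix $K'$ moves by at most a polynomial multiple of $\eta$ in operator norm. The divergence in Lemma 1 has gradient $\frac12(\Sigma'^{-1}-\Sigma'^{-1}\Sigma\Sigma'^{-1})$ in $K'$, whose trace norm is at most $Cn$. So these bounds also persist. ∎

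#### A.4.2 Proof of Corollary 2

First consider one GP. Given the inputs and hidden parameters, couple the two output vectors as $K^{1/2}Z$ and $\tilde K^{1/2}Z$. The inequality of Powers and Størmer (1970) states that $\|K^{1/2}-\tilde K^{1/2}\|_F^2$ is at most the trace norm of $K-\tilde K$. That norm is at most $\sqrt n\,\|K-\tilde K\|_F$. By (3) and $p_r\le r$, the root-mean-square error, averaged over the inputs, is at most $C(n/r)^{1/4}$.

Now build the layers in order, clipping as in $F$ and using a fresh batch of $r$ unlabelled inputs for each layer. Condition on the first $l-1$ layers of the network. The images of the fresh batch and of $x_1,\dots,x_n$ are then independent draws from one distribution. Give each coordinate of layer $l$ an independent landmark prior built from the image of the batch.

Couple each coordinate, as above, with the corresponding coordinate of $G_l$ at the network's hidden inputs. Extend $G_l$ to $\mathcal X$ by its conditional law. Given the inputs and everything constructed earlier, $G_l$ has its prescribed law, so it is independent of them.

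Let $e_l$ be the largest root-mean-square error of a coordinate at layer $l$, averaged over the inputs. Moving the argument of $G_l$ from the network's hidden input to that of the deep GP costs at most $\Lambda d\,e_{l-1}$, by the Lipschitz condition on $\Delta$. Hence
$$e_l\le C(n/r)^{1/4}+\Lambda d\,e_{l-1},\qquad e_0=0,$$
and the claim follows. ∎

## References

- S. Adams, A. Patanè, M. Lahijanian and L. Laurenti. Finite neural networks as mixtures of Gaussian processes: From provable error bounds to prior selection. *JMLR*, 27, 2026.
- A. Alberts and I. Bilionis. Bayesian neural networks with interpretable priors from Mercer kernels. arXiv:2510.23745, 2025.
- M.-F. Balcan, A. Blum and S. Vempala. Kernels as features: On kernels, margins, and low-dimensional mappings. *Machine Learning*, 65, 2006.
- E. Bernstein and U. Vazirani. Quantum complexity theory. *SIAM Journal on Computing*, 26, 1997.
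- D. Burt, C. E. Rasmussen and M. van der Wilk. Rates of convergence for sparse variational Gaussian process regression. *ICML*, 2019.
- N. Cesa-Bianchi, Y. Mansour and O. Shamir. On the complexity of learning with kernels. *COLT*, 2015.
- K.-M. Chung, S. Guo, Q. Liu and L. Qian. Tight quantum time-space tradeoffs for function inversion. *FOCS*, 2020.
- A. Damianou and N. Lawrence. Deep Gaussian processes. *AISTATS*, 2013.
- J. N. de Beaudrap, R. Cleve and J. Watrous. Sharp quantum versus classical query complexity separations. *Algorithmica*, 34, 2002.
- M. Dereziński, R. Khanna and M. Mahoney. Improved guarantees and a multiple-descent curve for column subset selection and the Nyström method. *NeurIPS*, 2020.
- D. Elbrächter, D. Perekrestenko, P. Grohs and H. Bölcskei. Deep neural network approximation theory. *IEEE Transactions on Information Theory*, 67, 2021.
- D. Flam-Shepherd, J. Requeima and D. Duvenaud. Mapping Gaussian process priors to Bayesian neural networks. *NIPS Bayesian Deep Learning Workshop*, 2017.
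- L. Fortnow and J. Grochow. Complexity classes of equivalence problems revisited. *Information and Computation*, 209, 2011.
- T. Matsubara, C. J. Oates and F.-X. Briol. The ridgelet prior: A covariance function approach to prior specification for Bayesian neural networks. *JMLR*, 22, 2021.
- A. Montanari. Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 19, 2008.
- T. Pearce, R. Tsuchida, M. Zaki, A. Brintrup and A. Neely. Expressive priors in Bayesian neural networks: Kernel combinations and periodic functions. *UAI*, 2019.
- R. Powers and E. Størmer. Free states of the canonical anticommutation relations. *Communications in Mathematical Physics*, 16, 1970.
- P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.
- A. Rahimi and B. Recht. Random features for large-scale kernel machines. *NIPS*, 2007.
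- M. Sendera, A. Sorkhei and T. Kuśmierczyk. Revisiting the equivalence of Bayesian neural networks and Gaussian processes: On the importance of learning activations. arXiv:2410.15777, 2024.
- E. Snelson and Z. Ghahramani. Sparse Gaussian processes using pseudo-inputs. *NIPS 18*, 2006.
- A. Stephenson, R. Allison and E. Pyzer-Knapp. Provably reliable large-scale sampling from Gaussian processes. arXiv:2211.08036, 2022.
- S. Sun, G. Zhang, J. Shi and R. Grosse. Functional variational Bayesian neural networks. *ICLR*, 2019.
- B.-H. Tran, S. Rossi, D. Milios and M. Filippone. All you need is a good functional prior for Bayesian deep learning. *JMLR*, 23, 2022.
- D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks*, 94, 2017.
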